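\documentclass[10pt,letter,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\THR}{\mathrm{THR}}
\newcommand{\E}{\mathbb{E}}

\title{The Exact Price of Threshold Type Policies for Partially Observable
Restless Bandits with Action-Independent TP2 Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much can be lost by restricting a finite-state collapsing
bandit to stationary threshold policies in the likelihood ratio order. Each arm
has one TP2 transition matrix for both actions, its activation rewards satisfy
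$0\le\delta_0\le\dots\le\delta_{M-1}$, and the budget constrains the expected
discounted number of activations. For every reward vector $\delta$, the
worst-case ratio of the optimal gain to that of the best mixture of threshold
policies equals an explicit number $\rho(\delta)<2$. The same number is the
smallest budget increase that always lets such mixtures match the optimum. The
lower bound uses state-dependent birth--death chains and discount factors near
one. The ratio approaches $2$ with four states, and equals
$2-2/\sqrt M+O(1/M)$ for $\delta_i=i$. Threshold policies are optimal for all
TP2 matrices, discount factors and subsidies exactly when at most one state has
a reward strictly between the two extremes. With action-dependent transitions
the ratio is unbounded.
\end{abstract}

\section{Introduction}

In a restless multi-armed bandit (RMAB), a controller shares a limited number
of activations among $N$ independent Markov processes, called arms. Whittle
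\cite{Whittle88} relaxed the budget so that it holds only in expectation. The
arms can then be treated one at a time, with a subsidy for passivity. In a
partially observable RMAB (PO-RMAB) of collapsing type, the state of an arm is
seen only on activation, and decisions are based on a belief over its $M$
states. A threshold policy that activates at one belief also activates at every
belief that is larger in the monotone likelihood ratio (MLR) order.

Motivated by wildlife monitoring, Krishna, Meshram and Kaza \cite{KMK} gave
sufficient conditions for a threshold policy to be optimal. Let $r^a$ be the
reward vector of action $a$, let $\delta=r^1-r^0$, and let
$m_\delta=\min_i(\delta_{i+1}-\delta_i)$. Suppose that both actions share a
transition matrix $P$, as they do when a sensor does not disturb what it
observes. For nondecreasing $r^0,r^1$ and for $P$ totally positive of order two
(TP2), their condition is
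\begin{equation}\label{eq:margin}
m_\delta\ \ge\ \frac{\beta c_P}{1-\beta c_P}\max_a\operatorname{span}(r^a),
\end{equation}
where $\beta$ is the discount factor and $c_P$ is the Dobrushin coefficient.
Since $(M-1)m_\delta\le\operatorname{span}(r^1)$, this forces
$\beta c_P\le1/M$ unless the rewards are constant. For a birth--death chain
with $M\ge4$, it forces $\beta\le1/M$.

In this paper, we ask how much of the conclusion survives when
\eqref{eq:margin} is dropped. For a common TP2 matrix and nonnegative
nondecreasing $\delta$, we find the best guarantee for the relaxed problem that
holds for all matrices and discount factors. Mixtures of threshold policies
always obtain at least half of the optimal gain, and one half cannot be
improved. Moreover, a large margin gives no protection at long horizons.
Equally spaced rewards have the largest margin for their span, yet they are
asymptotically as bad as any rewards. Binary rewards have zero margin when
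$M\ge3$, yet they lose nothing.

\subsection{Related Work}

\textbf{Partially observable restless bandits:}
For two states and a common matrix, Liu and Zhao \cite{LiuZhao} proved
threshold optimality at every discount factor. Mate et al.\ \cite{Mate} treated
two states with action-dependent matrices and introduced the term collapsing
bandit. The closest works to ours are \cite{KMK} and its three-state sequel
\cite{MKK}. Both give margin conditions for exact optimality, and neither
bounds the loss when the conditions fail. For $M$ states and a common matrix,
Liu \cite{Liu} showed that the optimal active region is convex and expressed
the value through the first activation time. We use that representation. Liu
and Jia \cite{LiuJia} approximate the boundary of the region by a finite
lookahead. These two papers do not require a threshold to be MLR-monotone.
Restart models are studied in \cite{APZ}.

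\textbf{Monotone policies under partial observation:}
The use of the MLR order with TP2 matrices is classical \cite{Lovejoy,KrishS}.
So is the observation that optimal inspection policies need not be monotone in
models with repair \cite{Ross}; see also \cite{Rosenfield}. Krishnamurthy
\cite{KrishW} gives conditions for monotone sampling policies, and sensitivity
bounds for models close to those conditions. Our bound needs no such closeness.

\textbf{Approximation guarantees:}
Garcia et al.\ \cite{Garcia} study the cost of imposing monotone policies in
fully observed models, calling it the price of interpretability. Guha,
Munagala and Shi \cite{GMS} obtain a factor of about $2$ for two-state arms by
changing the Lagrange multiplier. Their factor pays for enforcing a hard
budget, whereas ours pays for monotonicity. Giving a restricted policy more
resources than its benchmark is known as resource augmentation \cite{KP}. We
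know of no earlier tight worst-case ratio for MLR threshold policies in
multi-state collapsing bandits.

\subsection{Our Contributions}

The first three results concern the relaxed problem, a common TP2 matrix, and
$0\le\delta_0\le\dots\le\delta_{M-1}$.
\begin{enumerate}
\item \textbf{Lower bound for every reward vector:}
We construct birth--death arms on which threshold policies lose a factor
arbitrarily close to the number $\rho(\delta)$ in \eqref{eq:rho}. This remains
true for stationary monotone policies that randomize in every slot.

\item \textbf{Matching upper bound:}
For all $P$, $\beta$ and initial beliefs, a mixture of threshold policies loses
at most the factor $\min\{\rho(\delta),1+\beta\}$. The policies are obtained by
flattening the lower part of the reward vector and solving the single-armed
problem.

\item \textbf{Rewards that need no margin:}
Threshold policies are optimal for all $P$, $\beta$ and subsidies if and only
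if at most one state has an intermediate reward. Every $\delta$ with
$m_\delta>0$ and $M\ge4$ fails this test.

\item \textbf{Need for a common matrix:}
With two different TP2 matrices, the loss can be a factor $1/(1-\beta)$ already
for two states.
\end{enumerate}

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:dec} reduces
the question to one arm. Section~\ref{sec:single} states the results.
Section~\ref{sec:num} gives numerical examples, and Section~\ref{sec:con}
concludes. The longer proofs are in the Appendix.

\section{Mathematical Model}\label{sec:model}

There are $N$ independent arms, and we omit the arm index where possible. An
arm has a hidden state $s_t\in\{0,\dots,M-1\}$. In slot $t\ge0$ it is active
($a_t=1$) or passive ($a_t=0$), and it earns $r(s_t,a_t)$, discounted by
$\beta^t$ with $0<\beta<1$. Write $\delta_i=r(i,1)-r(i,0)$ and
$K=\delta_{M-1}$. Different arms may have different matrices and rewards.

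\begin{assum}[Common TP2 transitions]\label{as:P}
Both actions have the same transition matrix $P$, and
$P_{ik}P_{jl}\ge P_{il}P_{jk}$ for all $i<j$ and $k<l$.
\end{assum}

\begin{assum}[Activation rewards]\label{as:r}
$0\le\delta_0\le\delta_1\le\dots\le\delta_{M-1}$.
\end{assum}

\subsection{Belief Update}

Beliefs are row vectors in the probability simplex $\Pi$, and $e_i$ is the
point mass at $i$. Activation reveals $s_t$, and the next belief is $e_{s_t}P$.
Passivity reveals nothing, and the belief $\omega$ becomes $\omega P$.

The MLR order $\omega'\succeq\omega$ means that
$\omega'_j\omega_i\ge\omega'_i\omega_j$ for all $i<j$. We use two standard
facts \cite{Lovejoy,KrishS}. If $\omega'\succeq\omega$, then
$\omega'P\succeq\omega P$ for every TP2 stochastic matrix $P$, and
$\sum_{i\ge j}\omega'_i\ge\sum_{i\ge j}\omega_i$ for every $j$.

\begin{definition}
A \emph{threshold policy} is a map $\phi:\Pi\to\{0,1\}$, applied to the current
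belief in every slot, such that $\omega'\succeq\omega$ implies
$\phi(\omega')\ge\phi(\omega)$. A \emph{randomized threshold policy} is such a
map into $[0,1]$. It activates with probability $\phi(\omega)$, using fresh
randomness in each slot.
\end{definition}

\subsection{Problem Formulation}

Under Assumption~\ref{as:P}, the rewards $r(s_t,0)$ do not depend on the
policy. We therefore measure a policy by its \emph{gain} over permanent
passivity and by its \emph{usage},
\[
G=\E\sum_{t\ge0}\beta^ta_t\delta_{s_t},\qquad U=\E\sum_{t\ge0}\beta^ta_t .
\]
For fixed initial beliefs and a real budget $B\ge0$, the relaxed problem of
\cite{Whittle88,KMK} is
\begin{equation}\label{eq:opt}
\OPT(B)=\sup\Big\{\sum_nG_n:\ \sum_nU_n\le\frac{B}{1-\beta}\Big\},
\end{equation}
where the supremum is over all randomized history-dependent policies. A
\emph{profile} assigns a threshold policy to each arm. Let $\THR(B)$ be the
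supremum in \eqref{eq:opt} over finite mixtures of profiles, with the profile
drawn once before slot $0$. Mixtures are allowed so that no loss comes merely
from being unable to meet the budget exactly.

\section{Decoupling of the Restless Multi-Armed Bandit}\label{sec:dec}

For a column vector $g\in\mathbb R^M$, define the single-armed value
\[
W_g(\omega)=\sup\ \E_\omega\sum_{t\ge0}\beta^ta_tg_{s_t}\ \ge0 ,
\]
and put $W^\lambda=W_{\delta-\lambda}=\sup(G-\lambda U)$. This differs from the
value at subsidy $\lambda$ only by a term that no policy affects. It is
nonincreasing in $\lambda$.

\begin{lemma}[From subsidy to budget]\label{lem:dual}
Let Assumption~\ref{as:P} hold and let $\kappa\ge1$. Suppose that for every
$\lambda\ge0$, each arm has a threshold policy with
$G-\lambda U\ge W^{\kappa\lambda}$ at its initial belief. Then, for all $B>0$,
\[
\THR(\kappa B)\ge\OPT(B),\qquad \THR(B)\ge\OPT(B)/\kappa .
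\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dual}.
\end{proof}

\section{Restless Single-Armed Bandit}\label{sec:single}

Call a state \emph{intermediate} if its reward $\delta_i$ lies strictly between
$\delta_0$ and $K$. Define
\[
\mathcal I=\{b:\ \delta_0<\delta_{b-1}\le\delta_b<K\},\qquad
\theta_b=\frac{\delta_{b-1}-\delta_0}{K-\delta_0}.
\]
The set $\mathcal I$ is empty exactly when at most one state is intermediate.
In that case put $\rho(\delta)=1$. Otherwise put
\begin{equation}\label{eq:rho}
\rho(\delta)=1+\max_{b\in\mathcal I}\
\frac{(\delta_{b-1}-\delta_0)(K-\delta_b)}{(K-\delta_0)\,\delta_b}.
\end{equation}
Under Assumption~\ref{as:r} we have $1\le\rho(\delta)<2$.

\subsection{Flattened Rewards and Threshold Policy}

Write $g_i^-=\max\{-g_i,0\}$ for the net cost of activating in state $i$. Our
tool for the upper bound is the following lemma. Its hypothesis says that, in
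the low states, postponing an activation by one slot does not raise its
expected discounted cost. It concerns only the sign of the activation
advantage, and uses no Lipschitz estimate.

\begin{lemma}[Threshold criterion]\label{lem:thr}
Let Assumption~\ref{as:P} hold. Suppose that for some state $b$,
\begin{equation}\label{eq:flat}
\begin{aligned}
&g_i<0\ \text{ and }\ g_i+\beta(Pg^-)_i\le0 &&\text{for } i<b,\\
&g_i\ge0 &&\text{for } i>b .
\end{aligned}
\end{equation}
Then some threshold policy attains $W_g(\omega)$ for every $\omega\in\Pi$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:thr}.
\end{proof}

Given a subsidy $\lambda\in(\delta_0,K]$, let $b$ be the highest state with
$\delta_b<\lambda$. Define the \emph{flattened} net reward
\begin{equation}\label{eq:tilde}
\tilde g_i=\begin{cases}\delta_0-\lambda,&i<b,\\
\delta_i-\lambda,&i\ge b.\end{cases}
\end{equation}
It satisfies \eqref{eq:flat} for every $P$ and $\beta$, because the states
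below $b$ already have the largest cost. Bounding the reward discarded in
\eqref{eq:tilde} gives the upper bound.

\begin{theorem}[Upper bound]\label{thm:up}
Let Assumptions~\ref{as:P} and~\ref{as:r} hold, and let
$\kappa=\min\{\rho(\delta),1+\beta\}$. For every $\lambda\ge0$ there is a
threshold policy that satisfies
\[
G-\lambda U\ \ge\ W^{\kappa\lambda}(\omega)
\]
from every initial belief $\omega$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:up}.
\end{proof}

\subsection{A Matching Example with Birth--Death Transitions}

We next show that threshold policies can be forced to lose all of the discarded
reward. In the example, the arm probably starts in state $b-1$, from which it
slides down to $0$. With small probability it starts in state $b$. It then
never falls below $b$, and makes rare but long visits to the top state.

A good policy looks at once, while looking still earns $\delta_{b-1}$. If it
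sees $b$, it looks only occasionally until it finds the top state. A threshold
policy cannot do this, because the beliefs that follow an observation of $b$
dominate the initial belief. If it looks early, it must keep looking. If it
looks late, it earns $\delta_0$ in place of $\delta_{b-1}$.

\begin{theorem}[Lower bound]\label{thm:low}
Let $\delta$ satisfy Assumption~\ref{as:r}. Let $b\in\mathcal I$,
$\lambda\in(\delta_b,K)$ and $\varepsilon>0$, and put
\[
\lambda^+=\lambda+\theta_b(K-\lambda).
\]
There are a TP2 birth--death matrix $P$, a discount factor $\beta$ and an
initial belief for which:
\begin{enumerate}
\item[(i)] every threshold policy has $G\le\lambda U$;
\item[(ii)] every randomized threshold policy has $G\le\lambda U+\varepsilon$;
\item[(iii)] some policy has $U\ge1$ and $G\ge(\lambda^+-\varepsilon)U$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:low}.
\end{proof}

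\begin{remark}\label{rem:zero}
If $\varepsilon<\lambda^+-\lambda$, then $W^\lambda>0$ in this example, while
no threshold policy beats permanent passivity. So threshold policies guarantee
no positive fraction of $W^\lambda$ at the same subsidy. This is why
Theorem~\ref{thm:up} compares two subsidies.
\end{remark}

The two bounds combine to give our main result.

\begin{theorem}[Exact price of threshold policies]\label{thm:main}
Let every arm satisfy Assumptions~\ref{as:P} and~\ref{as:r}.
\begin{enumerate}
\item[(a)] Let $\kappa$ be the largest value of $\min\{\rho(\delta),1+\beta\}$
among the arms. Then $\THR(\kappa B)\ge\OPT(B)$ and
$\THR(B)\ge\OPT(B)/\kappa$ for all $B>0$.
\item[(b)] Fix $\delta$ with $K>0$, and consider all systems whose arms have
this reward vector. Over all matrices, initial beliefs, $\beta$, $N$ and $B$
with $\OPT(B)>0$,
\[
\sup\frac{\OPT(B)}{\THR(B)}=\rho(\delta).
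\]
Also, $\rho(\delta)$ is the smallest $\kappa\ge1$ for which
$\THR(\kappa B)\ge\OPT(B)$ always holds.
\end{enumerate}
Part (b) remains true if we restrict to identical birth--death arms and $B=1$,
and if $\THR$ may use randomized threshold policies.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The example in Theorem~\ref{thm:low} has a reducible matrix and an uncertain
initial state. Either feature can be removed.

\begin{proposition}[Variants of the example]\label{prop:var}
In the setting of Theorem~\ref{thm:low}, the following hold.
\begin{enumerate}
\item[(a)] There is an example with an irreducible TP2 birth--death matrix in
which (iii) holds and every threshold policy has $G\le\lambda U+\varepsilon$.
\item[(b)] If $\delta_{b-2}>\delta_0$, there is a TP2 birth--death example with
a known initial state in which (i) and (ii) hold, and (iii) holds with
$\theta_{b-1}$ in place of $\theta_b$ and $U\ge\beta$ in place of $U\ge1$.
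\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:var}.
\end{proof}

\subsection{Special Cases and Interpretations}

\begin{corollary}[Rewards that need no margin]\label{cor:char}
Let $\delta$ satisfy Assumption~\ref{as:r}. The single-armed problem has an
optimal threshold policy for every common TP2 matrix, every $\beta\in(0,1)$ and
every $\lambda\ge0$ if and only if at most one state is intermediate.
\end{corollary}
\begin{proof}
If $\mathcal I$ is empty, apply Theorem~\ref{thm:up} with $\kappa=1$. Otherwise
apply Remark~\ref{rem:zero}.
\end{proof}

\paragraph{Detection Rewards}
Suppose that activation pays $1$ when the state is at or above a given level,
and $0$ otherwise. Under Assumption~\ref{as:P}, a threshold policy is then
optimal for all $M$ and $\beta$. Condition \eqref{eq:margin} fails here
whenever $M\ge3$ and $c_P>0$.

\paragraph{Four States}
For $\delta=(0,1,1,K)$ with $K>1$, we get $\rho(\delta)=2-1/K$. The supremum of
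$\rho$ is therefore $2$ already for $M=4$.

\paragraph{Equally Spaced Rewards}
For $\delta_i=i$ and $M\ge4$,
\begin{align}
\rho(\delta)&=1+\max_{2\le b\le M-2}\Big(1-\frac1b\Big)\Big(1-\frac b{M-1}\Big)
\label{eq:lin}\\
&=2-\frac2{\sqrt M}+O\Big(\frac1M\Big),\nonumber
\end{align}
since the maximum occurs at an integer nearest to $\sqrt{M-1}$ from above or
below. Thus even the largest possible margin does not extend the conclusion of
\cite{KMK} to all discount factors.

\paragraph{Action-Dependent Transitions}
No constant bound holds without a common matrix. Take $M=2$ and $r(i,a)=i$. Let
the passive matrix be the identity, and let both rows of the active matrix be
$(0,1)$. Both matrices are TP2. Start in state $0$, so that permanent passivity
earns nothing and the gain is the total reward. Activating once gains
$\beta/(1-\beta)$ with usage $1$. A threshold policy either never activates, or
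activates forever and gains $\beta/(1-\beta)$ with usage $1/(1-\beta)$. With
$B=1$ and $N\ge1/(1-\beta)$ such arms, it follows that
$\OPT(1)/\THR(1)\ge1/(1-\beta)$.

\begin{remark}
In the last example the post-activation beliefs have diameter $D_\Gamma=0$, so
it meets the hypotheses of \cite[Proposition~1]{KMK} as printed. However, its
activation advantage at $e_0$ exceeds that at $e_1$ by
$\beta[V^\lambda(e_1)-V^\lambda(e_0)]\ge\beta$, where $V^\lambda$ is the value
at subsidy $\lambda$. That proposition therefore needs a correction when the
two matrices differ. We do not use it.
\end{remark}

\section{Numerical Illustrations}\label{sec:num}

\subsection{Equally Spaced Rewards}

Formula \eqref{eq:lin} gives the following exact values.
\begin{center}
\begin{tabular}{c|ccccc}
$M$&$4$&$5$&$10$&$17$&$101$\\\hline
$\rho$&$7/6$&$5/4$&$13/9$&$25/16$&$181/100$
\end{tabular}
\end{center}
The five-state illustration in \cite{KMK} has $\delta_i=0.2\,i$. The worst-case
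ratio for those rewards, over common TP2 matrices, is $5/4$.

\subsection{An Explicit Arm with $M=4$}

Let $\delta=(0,1,1,1000)$, $\beta=0.9999$, $\omega=(0,0.9989,0.0011,0)$, and
\[
P=\begin{pmatrix}1&0&0&0\\1&0&0&0\\0&0&1-u&u\\0&0&v&1-v\end{pmatrix},
\quad\begin{aligned}u&=10^{-7},\\u+v&=10^{-3}.\end{aligned}
\]
The expected discounted time in $\{2,3\}$ is $11$. From state $2$, the
probability of state $3$ after $t$ slots is $10^{-4}(1-0.999^t)$.

Take $\lambda=1.1$. A threshold policy that activates at $\omega$ stays active
forever on $\{2,3\}$, so $G-\lambda U\le11(1.0999-1.1)<0$. A policy whose first
activation is in slot $s\ge1$ has
\[
G-\lambda U\le\beta^s\,(0.0011\cdot998.9-0.9989\cdot1.1)=0 .
\]
Hence threshold policies gain at most $1.1$ per unit of usage. The policy
$\psi$ of Appendix~\ref{app:low}, with period $100$, has $U\le1.1111$ and
\[
G\ge1+1.1\,(0.999\beta)^{100}\Big(1-\frac{10^{-4}}{1-0.999\beta}\Big)>1.895 .
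\]
It gains more than $1.7$ per unit of usage.

\section{Conclusion}\label{sec:con}

For collapsing bandits with a common TP2 matrix and nonnegative nondecreasing
activation rewards, we found the exact worst-case price of stationary threshold
policies under the relaxed budget. It is an explicit function of the rewards,
and its supremum is $2$.

Three questions remain open. Our lower bound lets $\beta$ tend to one, and we
do not know the exact price at a fixed $\beta$. It also uses state-dependent
transition probabilities, so the price may be smaller for the homogeneous
random walks of \cite{KMK}. Finally, we make no claim for a budget that must
hold in every slot.

\appendices

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

The function $\THR$ is finite and nondecreasing on $[0,\infty)$, and
$\THR(0)=0$. It is concave because mixtures are allowed. So it has a
supergradient at $\kappa B>0$, which we write as $\lambda/(1-\beta)$ with
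$\lambda\ge0$. Take the profile supplied by the hypothesis for this $\lambda$,
with total gain $G$ and total usage $U$. Then
\[
G\le\THR((1-\beta)U)\le\THR(\kappa B)+\lambda U-\frac{\kappa\lambda B}{1-\beta},
\]
and therefore
\begin{equation}\label{eq:dual}
\THR(\kappa B)\ge\sum_nW_n^{\kappa\lambda}+\frac{\kappa\lambda B}{1-\beta}.
\end{equation}

Now take any policy feasible in \eqref{eq:opt}. The state paths of the other
arms are independent of arm $n$ and unaffected by the actions. Conditionally on
those paths, arm $n$ follows a single-armed policy. Hence
$G_n-\kappa\lambda U_n\le W_n^{\kappa\lambda}$. Summing over $n$ shows that the
right side of \eqref{eq:dual} is at least $\OPT(B)$. Finally, concavity gives
$\THR(B)\ge\THR(\kappa B)/\kappa$. \qed

\section{Proof of Lemma~\ref{lem:thr}}\label{app:thr}

The idea is to let the controller delay the activation of an upper tail of the
belief while activating the rest at once. We show that this extra power is
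worthless.

Extend $W=W_g$ to nonnegative row vectors by positive homogeneity. It is a
supremum of linear functions, so it is subadditive. Put $\bar P=\beta P$ and
$h_i=g_i+W(e_i\bar P)$. The Bellman equation reads
$W(x)=\max\{xh,\,W(x\bar P)\}$, where $xh$ is the value of activating.
Iterating it and using $x\bar P^t\to0$ gives
\begin{equation}\label{eq:wait}
W(x)=\sup_{t\ge0}x\bar P^th .
\end{equation}
Let $d_t=h-\bar P^th$, so that $d_0=0$. By \eqref{eq:wait}, activation is
optimal at $\omega$ if and only if $\omega d_t\ge0$ for all $t$.

\emph{Step 1: signs of $d_t$.}
For $t\ge1$, \eqref{eq:wait} gives $W(e_i\bar P)\ge(\bar P^th)_i$, that is,
$d_t(i)\ge g_i$. Hence
\begin{equation}\label{eq:high}
d_t(i)\ge0\qquad\text{for all } i>b,\ t\ge0 .
\end{equation}
The Bellman equation at $e_j$ gives
\begin{equation}\label{eq:vertex}
W(e_j)=\max\{h_j,\,h_j-g_j\}=h_j+g_j^- .
\end{equation}
By subadditivity, $W(e_i\bar P)\le(\bar P(h+g^-))_i$. With \eqref{eq:flat},
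this yields
\begin{equation}\label{eq:lowsign}
d_1(i)\le g_i+\beta(Pg^-)_i\le0\qquad\text{for all } i<b .
\end{equation}

\emph{Step 2: delaying an upper tail.}
Define
\[
D(x)=\sup_{j,\ t\ge0}\Big(-\sum_{i\ge j}x_id_t(i)\Big),\qquad
\Phi(x)=xh+D(x).
\]
Then $0\le D(x)\le2\|h\|_\infty\|x\|_1$. A nondecreasing function $\ell$ with
values in $[0,1]$ is a nonnegative combination of indicators of sets
$\{i\ge j\}$, with total weight at most one. For every such $\ell$ and every
$t\ge0$,
\begin{equation}\label{eq:ell}
-\sum_ix_i\ell_id_t(i)\le D(x).
\end{equation}

We claim that
\begin{equation}\label{eq:claim}
D(x)>0\quad\Longrightarrow\quad\Phi(x)\le\Phi(x\bar P).
\end{equation}
Take any pair $(j,t)$ that gives a positive value in the definition of $D(x)$.
Then $t\ge1$, and $j\le b$ by \eqref{eq:high}. Write $x=y+z$, with $y$
supported on $\{i<j\}$ and $z$ on $\{i\ge j\}$. By \eqref{eq:lowsign},
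$yh\le y\bar Ph$. Therefore
\begin{align}
xh-zd_t&=yh+z\bar P^th\ \le\ y\bar Ph+z\bar P^th\nonumber\\
&=x\bar Ph-(z\bar P)d_{t-1}.\label{eq:push}
\end{align}
For $k<l$, the TP2 property gives
\begin{multline*}
(zP)_l(xP)_k-(zP)_k(xP)_l\\
=\sum_{i<j\le i'}x_ix_{i'}\,(P_{ik}P_{i'l}-P_{il}P_{i'k})\ge0 .
\end{multline*}
So $\ell_k=(zP)_k/(xP)_k$ is nondecreasing on the support of $xP$ and lies in
$[0,1]$. Extend it to all states, keeping both properties. By \eqref{eq:ell},
the right side of \eqref{eq:push} is at most $\Phi(x\bar P)$. Taking the
supremum over $(j,t)$ proves \eqref{eq:claim}.

\emph{Step 3: $\Phi\le W$.}
Let $T$ be the first $t\ge0$ with $D(\omega\bar P^t)=0$. If $T$ is finite, then
\eqref{eq:claim} and \eqref{eq:wait} give
\[
\Phi(\omega)\le\Phi(\omega\bar P^T)=\omega\bar P^Th\le W(\omega).
\]
Otherwise $\Phi(\omega)\le\lim_t\Phi(\omega\bar P^t)=0\le W(\omega)$. In
particular, if activation is optimal at $\omega$, then $D(\omega)=0$.

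\emph{Step 4: monotonicity.}
Let activation be optimal at $\omega$, and let $\omega'\succeq\omega$. Let $k$
be the highest state in the support of $\omega$. Since $D(\omega)=0$, we have
$d_t(k)\ge0$ for all $t$, and so $W(e_k)=h_k$. By \eqref{eq:vertex},
$g_k\ge0$. Hence $k\ge b$ by \eqref{eq:flat}.

For $i<k$, the inequality $\omega'_k\omega_i\ge\omega'_i\omega_k$ shows that
$\omega_i=0$ implies $\omega'_i=0$. The ratio $\omega'_i/\omega_i$ is
nondecreasing on the support of $\omega$. After rescaling this ratio into
$[0,1]$, \eqref{eq:ell} and $D(\omega)=0$ give
$\sum_{i\le k}\omega'_id_t(i)\ge0$. The terms with $i>k$ are nonnegative by
\eqref{eq:high}. So $\omega'd_t\ge0$ for all $t$, and activation is optimal at
$\omega'$.

The policy that activates exactly where activation is optimal is thus a
threshold policy. It attains the maximum in the Bellman equation, so it is
optimal. \qed

\section{Proof of Theorem~\ref{thm:up}}\label{app:up}

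If $\lambda\le\delta_0$, always activating is optimal. If $\lambda>K$, never
activating is optimal. Both are threshold policies, and they earn
$W^\lambda\ge W^{\kappa\lambda}$. So let $\delta_0<\lambda\le K$, and let $b$
be the highest state with $\delta_b<\lambda$.

If a vector $g\le\delta-\lambda$ satisfies \eqref{eq:flat}, then the threshold
policy of Lemma~\ref{lem:thr} has $G-\lambda U\ge W_g$. We make one choice of
$g$ for each of the two factors.

\emph{The factor $\rho(\delta)$.}
Take $\tilde g$ from \eqref{eq:tilde}. Clearly $\tilde g\le\delta-\lambda$.
Since $\tilde g^-\le\lambda-\delta_0$, it satisfies \eqref{eq:flat}. If
$b\notin\mathcal I$, then $\tilde g=\delta-\lambda$ and we are done. Otherwise
let $\lambda^+=\lambda+\theta_b(K-\lambda)$. For $i\ge b$,
\[
(1-\theta_b)\tilde g_i=\delta_i-\lambda-\theta_b(\delta_i-\lambda)
\ge\delta_i-\lambda^+ .
\]
For $i<b$,
\begin{align*}
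(1-\theta_b)\tilde g_i
&=\delta_0-\lambda+\theta_b(K-\delta_0)-\theta_b(K-\lambda)\\
&=\delta_{b-1}-\lambda^+\ \ge\ \delta_i-\lambda^+ .
\end{align*}
As $0<\theta_b<1$, we get
$W_{\tilde g}\ge(1-\theta_b)W_{\tilde g}\ge W^{\lambda^+}$. Moreover,
\[
\frac{\lambda^+}{\lambda}=1+\theta_b\frac{K-\lambda}{\lambda}
\le1+\theta_b\frac{K-\delta_b}{\delta_b}\le\rho(\delta).
\]
Hence $W_{\tilde g}\ge W^{\rho(\delta)\lambda}$.

\emph{The factor $1+\beta$.}
Put $\hat g_i=\min\{\delta_i-\lambda,-\beta\lambda\}$ for $i\le b$, and
$\hat g_i=\delta_i-\lambda$ for $i>b$. Since $\delta\ge0$, we have
$\hat g^-\le\lambda$, so \eqref{eq:flat} holds. Also
$\delta-(1+\beta)\lambda\le\hat g\le\delta-\lambda$. Hence
$W_{\hat g}\ge W^{(1+\beta)\lambda}$. \qed

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

\emph{Construction.}
Put $m=b-1\ge1$, $\mathcal H=\{b,\dots,M-1\}$, and
\[
\xi=\frac{\lambda-\delta_0}{K-\lambda}.
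\]
Let $A>\max\{2,\xi\}$ be an integer, to be chosen large. The set $\mathcal H$
has at least two states. Choose a strictly positive probability vector $\pi$ on
$\mathcal H$ with
\begin{equation}\label{eq:pi}
A\pi_{M-1}=(1-2/A)\xi,\qquad A(1-\pi_b)\le(1-1/A)\xi .
\end{equation}
Let $P_{00}=1$, and $P_{i,i-1}=1$ for $1\le i\le m$. For $i,j\in\mathcal H$
with $|i-j|=1$, let
\[
P_{ij}=\frac1{2A^3}\min\Big\{1,\frac{\pi_j}{\pi_i}\Big\},
\]
and put the remaining mass of these rows on the diagonal. On $\mathcal H$ the
chain is irreducible and aperiodic. It has stationary law $\pi$ and holding
probabilities at least $1-A^{-3}$.

In a nonnegative tridiagonal matrix, the only $2\times2$ minors that can be
negative are
\begin{equation}\label{eq:minor}
P_{ii}P_{i+1,i+1}-P_{i,i+1}P_{i+1,i}.
\end{equation}
Here the subtracted product vanishes for $i<b$. For $i\ge b$, both diagonal
entries exceed $1/2$. So $P$ is TP2.

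Take $\beta$ so close to one that $\beta^{2m}\ge1/2$ and
$\eta:=A(1-\beta)\le1/A$. The initial belief is
\[
\omega=(1-\eta)e_m+\eta e_b .
\]
Call $\{s_0=m\}$ the lower branch and $\{s_0=b\}$ the upper branch. Let
$\mu_t=e_bP^t$. From $\pi\succeq e_b$ we get $\pi\succeq\mu_t$. Hence
$\mu_t(M-1)\le\pi_{M-1}$ and $1-\mu_t(b)\le1-\pi_b$. By \eqref{eq:pi}, for
every $s\ge0$,
\begin{equation}\label{eq:above}
\sum_{t\ge s}\beta^t\Pr(s_t>b)\le\beta^s(1-1/A)\xi .
\end{equation}

\emph{Proof of (i) and (ii).}
Fix a randomized threshold policy $\phi$, and let $\sigma$ be its first
activation time. Up to that time the belief in slot $s$ is $\omega P^s$. So
$\sigma$ is independent of the state path. Put
\[
p=\max_{0\le s<m}\phi(\omega P^s),
\]
so that $\Pr(\sigma<m)\le mp$. Let $J_s$ be the conditional expectation of
$\sum_t\beta^ta_t(\delta_{s_t}-\lambda)$ given $\sigma=s$. The sum is zero when
$\sigma=\infty$.

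Suppose that $m\le s<\infty$. On the lower branch, the first activation finds
state $0$. Positive terms arise only in states above $b$, and each is at most
$K-\lambda$ before discounting. By \eqref{eq:above},
\begin{align}
\beta^{-s}J_s&\le-(1-\eta)(\lambda-\delta_0)+(K-\lambda)(1-1/A)\xi\nonumber\\
&=(\eta-1/A)(\lambda-\delta_0)\le0 .\label{eq:late}
\end{align}

Suppose now that $s<m$. All terms on the lower branch are nonpositive. On the
upper branch,
\begin{equation}\label{eq:split}
a_t(\delta_{s_t}-\lambda)\le-(\lambda-\delta_b)a_t
+(K-\delta_b)\mathbf 1\{s_t>b\}.
\end{equation}
We bound the usage on this branch from below. For $k\ge1$, consider the block
of slots $km,\dots,km+m-1$, all of which come after $\sigma$. If there is no
activation in its first $m-1$ slots, then the belief in its last slot is
$e_iP^t$ for some $i\in\mathcal H$ and $t\ge m$. Every belief supported on
$\mathcal H$ dominates $\omega$, because $\omega$ is supported on states at
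most $b$. Hence, for each $s'<m$,
\[
e_iP^t=(e_iP^{t-s'})P^{s'}\succeq\omega P^{s'} .
\]
The policy therefore activates in that last slot with probability at least $p$.
So each block contains an activation with probability at least $p$.
Conditionally on the upper branch, the usage is at least
\[
p\sum_{k\ge1}\beta^{(k+1)m}=\frac{p\,\beta^{2m}}{1-\beta^m}
\ge\frac{p}{2m(1-\beta)} .
\]
The upper branch has probability $\eta=A(1-\beta)$. Put $C=(K-\delta_b)\xi$ and
$c=(\lambda-\delta_b)/(2m)$, which do not depend on $A$ or $\beta$. From
\eqref{eq:above} and \eqref{eq:split},
\begin{equation}\label{eq:early}
J_s\le C-cAp .
\end{equation}

Together, \eqref{eq:late} and \eqref{eq:early} give
\[
G-\lambda U\le mp\max\{C-cAp,\,0\}\le\frac{mC^2}{4cA}.
\]
This proves (ii) for large $A$. For a threshold policy $p\in\{0,1\}$, and the
middle expression is zero once $A\ge C/c$. This proves (i).

\emph{Proof of (iii).}
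Let $\tau=A^2$. The policy $\psi$, with period $\tau$, activates in slot $0$.
If it sees $m$, it never activates again. Otherwise it activates at every
multiple of $\tau$, and also in every slot that directly follows an observation
of $M-1$. Its usage is at least $1$, and
\begin{align*}
U&\le1+\eta\sum_{k\ge1}\beta^{k\tau}+\eta\sum_{t\ge1}\beta^t\mu_{t-1}(M-1)\\
&\le1+A/\tau+A\pi_{M-1}\ \le\ 1+1/A+\xi .
\end{align*}
Suppose that the state is $M-1$ throughout slots $t-\tau,\dots,t$. One of these
slots is a multiple of $\tau$, so $\psi$ is active in slot $t$. Since
$\delta\ge0$,
\[
G\ge\delta_m+\eta K(1-A^{-3})^\tau\beta^\tau\sum_{t\ge0}\beta^t\mu_t(M-1).
\]
The matrix $P$ does not depend on $\beta$, and $\mu_t\to\pi$. Hence
$\eta\sum_t\beta^t\mu_t(M-1)\to A\pi_{M-1}$ as $\beta\uparrow1$. Using
$(1-A^{-3})^\tau\ge1-1/A$, we obtain
\[
\liminf_{\beta\uparrow1}\frac GU\ge
\frac{\delta_m+K\xi(1-1/A)(1-2/A)}{1+1/A+\xi}.
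\]
As $A\to\infty$, the right side tends to
\[
\frac{\delta_m+K\xi}{1+\xi}
=\frac{\delta_{b-1}(K-\lambda)+K(\lambda-\delta_0)}{K-\delta_0}=\lambda^+ .
\]
Choosing first $A$ large and then $\beta$ close to one gives (i), (ii) and
(iii) together. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Part (a) follows from Theorem~\ref{thm:up} and Lemma~\ref{lem:dual}. It gives
the upper bounds in (b). These persist when randomized threshold policies are
allowed, since that can only increase $\THR$. If $\mathcal I$ is empty, (b)
follows from $\THR\le\OPT$.

Otherwise, let $b$ attain the maximum in \eqref{eq:rho}. Take
$N=\lceil1/(1-\beta)\rceil$ copies of the arm in Theorem~\ref{thm:low}. Running
the policy in (iii) on every arm has total usage at least $1/(1-\beta)$. Mix it
with permanent passivity so that the usage is exactly $1/(1-\beta)$. This gives
\[
(1-\beta)\OPT(1)\ge\lambda^+-\varepsilon .
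\]
Summing (ii) over the arms and using $N\le2/(1-\beta)$ gives, for every $B'>0$,
\[
(1-\beta)\THR(B')\le\lambda B'+2\varepsilon ,
\]
with or without randomized threshold policies. Therefore
$\OPT(1)/\THR(1)\ge(\lambda^+-\varepsilon)/(\lambda+2\varepsilon)$. Also,
$\THR(\kappa)\ge\OPT(1)$ requires $\kappa\ge(\lambda^+-3\varepsilon)/\lambda$.
As $\varepsilon\downarrow0$ and $\lambda\downarrow\delta_b$, both bounds tend
to $1+\theta_b(K-\delta_b)/\delta_b=\rho(\delta)$. \qed

\section{Proof of Proposition~\ref{prop:var}}\label{app:var}

(a) Start from the example of Appendix~\ref{app:low} for $\varepsilon/2$, and
keep $\beta$ and $\omega$ fixed. For small $\zeta>0$, define $P_\zeta$ as
follows. State $0$ moves up with probability $\zeta^2$ and otherwise stays.
Each of the states $1,\dots,m$ moves up with probability $\zeta^2$, stays with
probability $\zeta$, and otherwise moves down. In row $b$, mass $\zeta^2$ is
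moved from the diagonal to state $m$. The other rows are unchanged.

For small $\zeta$, this matrix is irreducible, and the minors \eqref{eq:minor}
are nonnegative. Moreover, $e_iP_\zeta\succeq\omega$ for all $i\in\mathcal H$.
The only inequality to check is $(P_{bb}-\zeta^2)(1-\eta)\ge\zeta^2\eta$, for
$i=b$.

Regard a threshold policy for $P_\zeta$ as a rule that maps observation
histories to actions. Its first activation time $\sigma$ is deterministic.
Suppose that $\sigma<m$. Since
$e_iP_\zeta^{\sigma+1}\succeq\omega P_\zeta^\sigma$ for $i\in\mathcal H$, every
observation in $\mathcal H$ is followed by an activation within $m$ slots. Now
run the same rule on $P$. Either $\sigma\ge m$, or every block contains an
activation on the upper branch. So \eqref{eq:late}, or \eqref{eq:early} with
$p=1$, gives $G\le\lambda U$ under $P$.

The two chains can be coupled so that they differ by slot $t$ with probability
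at most $2\zeta t$. Hence $G$ and $U$ change by $O(\zeta)$ between $P$ and
$P_\zeta$, uniformly over all rules, including $\psi$. Taking $\zeta$ small
proves (a).

(b) Delete state $b-1$, and apply Theorem~\ref{thm:low} to the remaining
rewards, with state $b-2$ in the role of $m$. Reinsert $b-1$ as the initial
state. Let it move to $b-2$ with probability $1-\eta$ and to $b$ with
probability $\eta$. No state moves into $b-1$, so the minors \eqref{eq:minor}
remain nonnegative.

An activation in slot $0$ has net reward $\delta_{b-1}-\lambda<0$ and does not
affect the next belief. From slot $1$ onward, the arm is the example of
Theorem~\ref{thm:low}. A threshold policy, randomized or not, remains one when
restricted to beliefs with no mass on $b-1$. This gives (i) and (ii). Starting
$\psi$ in slot $1$ multiplies its gain and usage by $\beta$, which gives the
stated form of (iii). \qed

\end{document}
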